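# The Price of Backlog-Monotone Power Control for Packet Streaming with Head-of-Line Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter has up to $B$ packets to send over a link with Markov interference. Each packet is dropped after $D$ failed attempts, and the transmitter pays for power, backlog and dropped packets. Master and Bambos proved that under fixed interference the optimal power is non-decreasing in the backlog, and they used this rule to design schemes for fluctuating interference. We determine how much the rule can cost. We compare stationary, possibly randomized, backlog-monotone policies with the optimal policy from every initial backlog and interference state, giving the first packet its full deadline. For every $D\ge2$, the worst-case cost ratio of the best such policy is $\Theta(\log B/\log\log B)$. The lower bound holds with linear costs and an exponential success probability, on instances whose numbers of interference states and power levels grow with $B$. The upper bound holds for every instance: for each $K\ge2$, a randomized monotone policy that uses the channel's transition matrix is within a factor $K+1+(1+1/K)^{\log_2B}$ of optimal. A monotone policy that is tuned to one initial state, and may depend on time, still loses a factor $\Omega(\log B/(\log\log B)^2)$ in the worst case.

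## 1. Introduction

A device that streams stored media over a wireless link has to weigh energy against delay and packet loss. One way to limit jitter is to allow each packet only $D$ transmission attempts once it reaches the head of the line (HOL). Master and Bambos [1] posed the resulting power control problem as a Markov decision process. For fixed interference they proved that the optimal power never decreases as the backlog grows. They carried this rule over to Markov interference in two schemes, SLBPC1 and SLBPC2, which they assessed by simulation.

The rule is attractive because a monotone policy is described by backlog thresholds. When interference fluctuates, however, there is a reason to break it. Suppose that a deep fade is approaching. A transmitter with a short queue should spend power to finish before the fade. A transmitter with a long queue will meet the fade anyway. Since only the HOL packet has a running deadline, shortening a long queue does not reduce the loss in the fade. A monotone policy must therefore either abandon the short queue or make the long queue waste power. This paper determines the worst-case cost of that conflict up to a constant factor.

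### 1.1 Related Work

The closest work is [1], together with its extension to jobs whose value decays during service [2]. Both prove backlog monotonicity in a fixed environment. Neither gives a performance guarantee for monotone policies in a fluctuating one.

In several models without HOL deadlines, monotonicity in the queue length survives Markov modulation. Kumar, Lewis and Topaloglu [3] proved this for modulated arrivals with convex holding costs. Ding, Sadeghi and Kennedy [4] proved it for adaptive modulation over a Markov channel.

Where monotonicity fails, its cost has been measured on particular instances. Sayedana and Mahajan [5] gave energy harvesting examples in which monotone policies lose about 5–13%, measured by the worst relative loss over states. We use a criterion of the same kind. Garcia et al. [6] studied the loss of monotone policies in treatment planning and showed that the best one depends on the initial distribution. Bergquist and Elmachtoub [7] proved worst-case guarantees for a different restricted class, static prices in queues. We know of no earlier worst-case bound, upper or lower, on the cost of backlog monotonicity with HOL deadlines.

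Our proofs use several standard tools. The conjugate form of the power cost is common in service rate control [3, 8], and its monotonicity is a case of Topkis's theorem [9], as in [1]. Our deadline premium is a relative value function [10]. Our potential function combines an $\ell_q$ norm, a device familiar from online load balancing [11], with an order constraint of the kind used in isotonic regression [12].

### 1.2 Contributions

We first construct, for every $D\ge2$, channels on which each stationary backlog-monotone policy costs $\Omega(\log B/\log\log B)$ times the optimum from some initial state. The costs and success probability have the forms used in [1]. The bound allows randomization and full knowledge of the channel, and it covers SLBPC1 and SLBPC2. Thus the monotonicity theorem of [1] does not extend to Markov interference even up to a constant factor.

We then give a randomized stationary monotone policy that matches this bound on every instance, from every state with a full deadline. It needs no convexity or mixing assumption. Its guarantee does not depend on the deadline, the number of interference states or the power levels.

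### 1.3 Paper Outline

Section 2 states the model. Section 3 proves the lower bounds. Section 4 constructs the matching policy, and Section 5 proves its guarantee. Section 6 concludes.

## 2. System Model and Optimal Control

### 2.1 System Dynamics and Costs

We use the model of [1]. The state is $(b,d,i)$, where $b\le B$ is the backlog, $d\in\{1,\dots,D\}$ is the residual deadline and $i\in\{1,\dots,I\}$ is the interference state. The interference is an exogenous Markov chain with transition matrix $P$.

In each slot the transmitter sees the state and chooses a power $p$ from a finite set $\mathcal P\subset[0,\infty)$. The attempt succeeds with probability $s(p,i)$, which is non-decreasing in $p$. A success removes the HOL packet, and a failure decreases $d$ by one. If $d$ reaches zero, the packet is dropped at cost $\mathcal C_d\ge0$. Each new HOL packet starts with $d=D$.

Until the buffer is empty, each slot costs $\mathcal C_b(b)+\mathcal C_p(p)$, where both functions are non-negative and non-decreasing. We write this cost as $h_b+c(p)$, with
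$$h_b=\mathcal C_b(b)+\mathcal C_p(\min\mathcal P)\quad(b\ge1),\qquad h_0=0,\qquad c(p)=\mathcal C_p(p)-\mathcal C_p(\min\mathcal P).$$

### 2.2 Optimal and Monotone Control

A bar denotes an average over the next interference state: $\bar f(\cdot,i)=\sum_jP_{ij}f(\cdot,j)$. With the conventions $\mathcal J(0,D,i)=0$ and $\mathcal J(b,0,i)=\mathcal C_d+\mathcal J(b-1,D,i)$, the optimal expected total cost satisfies
$$\mathcal J(b,d,i)=h_b+\min_{p\in\mathcal P}\Big\{c(p)+s(p,i)\bar{\mathcal J}(b-1,D,i)+(1-s(p,i))\bar{\mathcal J}(b,d-1,i)\Big\}.\tag{1}$$

A *policy* assigns a distribution on $\mathcal P$ to each state. Policies are stationary unless we say otherwise. We write $V$ for the expected total cost of the policy under discussion, with the same conventions as for $\mathcal J$.

**Definition 1.** A policy is *monotone* if, for each $(d,i)$, its power is stochastically non-decreasing in $b$. It is *$R$-optimal* if $V(b,D,i)\le R\,\mathcal J(b,D,i)$ for all $b\le B$ and all $i$. The *price of monotonicity* $R^*(B,D)$ is the infimum of those $R$ for which every instance with parameters $B$ and $D$ has an $R$-optimal monotone policy.

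A time-dependent policy is called monotone if it is monotone in each slot.

## 3. A Hard Channel

Call an interference state *clear* if every attempt in it succeeds, and *jammed* if every attempt fails. We first work with these extreme states and with
$$\mathcal C_b\equiv0,\qquad\mathcal C_p(p)=p,\qquad\mathcal C_d=1.\tag{2}$$
These simplifications are removed at the end of the section.

### 3.1 An Illustrative Case

Take $B=3$, $D=2$ and $\mathcal P=\{0,1/2\}$. In the first slot, power $1/2$ succeeds and power $0$ fails. Then come one clear slot and two jammed slots, after which the channel stays clear.

With two packets, transmitting in the first slot gives total cost $1/2$, and waiting gives cost $1$. With three packets one is dropped in either case, so transmitting gives cost $3/2$ and waiting gives cost $1$. The optimal power therefore decreases from $b=2$ to $b=3$.

A monotone policy that transmits with probability $\eta$ at $b=2$ has cost ratio $2-\eta$ there, and ratio at least $1+\eta/2$ at $b=3$. Hence $R^*(3,2)\ge4/3$.

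This conflict can be compounded. Once long queues are forced to waste power, that waste acts like a larger fade for queues that start earlier, and so forces further spending.

### 3.2 Theoretical Results

**Theorem 1.** *Let $D\ge2$, $n\ge1$ and $B\ge3\cdot2^n\cdot17^{n2^n+1}$. Each statement below holds for some instance with $\mathcal C_b(b)=b$, linear $\mathcal C_p$, all $P_{ij}>0$, and $s(p,i)=1-e^{-p/\nu(i)}$ for interference levels $\nu(i)>0$.*

*(a) Every monotone policy satisfies $V(b,D,i)\ge\frac{2^n}{200}\,\mathcal J(b,D,i)$ for some $1\le b\le B$ and some $i$.*

*(b) There is a state $i^*$ such that every monotone policy, even a time-dependent one, satisfies $V(B,D,i^*)\ge\frac{2^n}{200n}\,\mathcal J(B,D,i^*)$.*

The proof uses the following channel.

**Definition 2.** Let $H=2^n$ and $L=nH$. Divide the indices $j=1,\dots,L$ into consecutive *groups* $\ell=1,\dots,n$ of size $H$. For $j$ in group $\ell$, put
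$$a_j=\frac{2^\ell}{H},\qquad N_j=8H\cdot17^j,\qquad\nu_j=\frac{a_j}{N_j}.$$
Let $\mathcal P=\{0,\nu_1,\dots,\nu_L\}$, and use the costs (2).

*Stage $j$* consists of $N_j$ *rounds*. Each round is an *offer slot*, with success probability $1-e^{-p/\nu_j}$, followed by a clear slot. The channel passes deterministically through stages $L,L-1,\dots,1$, then through a *fade* of $D$ jammed slots, and then stays clear. Each slot up to the end of the fade is a separate interference state, and $i_j$ denotes the first state of stage $j$.

Every round begins with a full deadline, and so does the fade. Since $D\ge2$, no packet is dropped during a stage. Exactly one packet is dropped if the buffer is non-empty when the fade begins.

For each stage we consider a short backlog $b_j$ and a long backlog $Z_j$:
$$b_j=\tfrac54N_j,\qquad Z_j=1+2\sum_{m=1}^jN_m,\qquad Z_0=1.$$
Summing the geometric series gives $Z_{j-1}\le N_j/8$ and $B\ge2Z_L+1$. Also $b_j\le Z_j$.

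**Proposition 1.** *We have $\mathcal J(Z_L,D,i_L)\le1$, and $\mathcal J(b_j,D,i_j)\le2a_j$ for every $j$.*

*Proof.* Using zero power throughout costs at most $1$.

From $(b_j,D,i_j)$, use power $\nu_j$ in the offer slots of stage $j$ and zero power elsewhere. The power cost is at most $a_j$. The clear slots of the stage can remove $N_j$ packets, so $N_j/4$ successful offers suffice to empty the buffer. Each offer succeeds independently with probability $1-1/e>1/2$. By Chebyshev's inequality, the probability of a drop is at most $4/N_j\le a_j$. ∎

A monotone policy cannot come close to all of these values at once.

**Proposition 2.** *For every monotone policy, either $V(Z_L,D,i_L)\ge H/16$, or some group $\ell$ satisfies*
$$\frac1H\sum_{j\text{ in group }\ell}V(b_j,D,i_j)\ge\frac{2^\ell}{64}.$$

*Proof.* Let $W_j(b)$ be the expected sum of the drop cost and the power spent in offer slots, starting from $(b,D,i_j)$. Put $W_0(b)=\mathbb I_{\{b>0\}}$. Then $V(b,D,i_j)\ge W_j(b)$.

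Couple two runs with different initial backlogs. In each offer slot, use one common uniform variable to choose the powers by quantiles, and another to decide success. The run with the larger backlog uses at least as much power. The backlogs remain ordered: equal backlogs stay equal, and a positive gap shrinks by at most one per round. Hence $W_j(b)$ is non-decreasing in $b$, and so is the expected offer power spent in stage $j$.

Start from $(b_j,D,i_j)$, and let $\eta_j$ be the probability that more than $N_j/8$ offers succeed in stage $j$. Since $1-e^{-p/\nu_j}\le p/\nu_j$, the expected offer power in this stage is at least $\nu_j$ times the expected number of successful offers. It is therefore at least $a_j\eta_j/8$.

Put $T_j=W_j(Z_j)$, so that $T_0=1$. A run from $Z_j$ spends at least as much offer power in stage $j$ as a run from $b_j$, and it leaves the stage with at least $Z_{j-1}$ packets. Thus
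$$T_j\ge T_{j-1}+a_j\eta_j/8.\tag{3}$$
With probability $1-\eta_j$, the run from $b_j$ has at most $N_j/8$ successful offers. It then leaves the stage with at least $N_j/8\ge Z_{j-1}$ packets. Thus
$$W_j(b_j)\ge(1-\eta_j)T_{j-1}.\tag{4}$$

If the mean of $\eta_j$ is at least $1/2$ in every group, summing (3) over group $n$ gives $T_L\ge H/16$.

Otherwise let $\ell$ be the first group whose mean is below $1/2$. Every $j$ in this group has $T_{j-1}\ge2^\ell/32$. For $\ell=1$ this follows from $T_0=1$, and for $\ell>1$ it follows by summing (3) over group $\ell-1$. Averaging (4) over group $\ell$ gives the second alternative. ∎

*Proof of Theorem 1.* We first prove both parts with the costs (2) and slightly better constants.

For (a), Proposition 2 gives either $V(Z_L,D,i_L)\ge H/16$, or $V(b_j,D,i_j)\ge(H/128)\cdot2a_j$ for some $j$. By Proposition 1, the cost ratio is at least $H/128$.

For (b), add a clear initial state $i^*$, after which $B'=B-1\ge2Z_L$ packets remain. The channel then enters one of $L+1$ *ramps*. A ramp is a sequence of blocks, each being either a clear slot or a jammed slot followed by a clear slot. Every block removes exactly one packet, whatever the policy. So a ramp can remove $m$ packets in any prescribed number of slots from $m$ to $2m$.

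- Ramp $0$ removes $B'-Z_L$ packets in $2(B'-Z_L)$ slots and leads to $i_L$. Its weight is $1/H$.
- Ramp $j$, for $j$ in group $\ell$, removes $B'-b_j$ packets in $2B'-Z_L-Z_j$ slots and leads to $i_j$. Its weight is $2^{-\ell}/H$.

The second length is feasible because $B'\le2B'-Z_L-Z_j\le2(B'-b_j)$. Ramps are chosen with probability proportional to their weights. Let $w$ be the total weight.

All routes through $i_j$ reach it in the same slot. A time-dependent policy therefore acts as a stationary one in the stages, and Proposition 2 applies. Either alternative gives $V(B,D,i^*)\ge1/(64w)$. Proposition 1 gives
$$\mathcal J(B,D,i^*)\le\frac1w\Big(\frac1H+\frac{2L}{H^2}\Big)\le\frac{3n}{Hw}.$$
The ratio is at least $H/(192n)$.

It remains to perturb these instances. For small $\varepsilon>0$, replace power $0$ by $\varepsilon$. Give clear states the level $\varepsilon^2$ and jammed states the level $1/\varepsilon$, and keep the level $\nu_j$ in the offer slots of stage $j$. Replace $P_{ij}$ by $(1-\varepsilon)P_{ij}+\varepsilon/I$. Take $\mathcal C_b(b)=b$, $\mathcal C_p(p)=p/\varepsilon$ and $\mathcal C_d=1/\varepsilon$.

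Multiplying all costs by $\varepsilon$ changes no ratio. After this scaling, the costs and transition probabilities converge to the unperturbed ones as $\varepsilon\to0$. A run lasts at most $BD$ slots, so expected costs converge uniformly over all policies. The upper bounds on $\mathcal J$ used above are positive and do not depend on the policy. Hence both parts hold with the constant $200$ once $\varepsilon$ is small enough. ∎

The proof uses monotonicity only on the first attempt of each packet. It remains valid if retransmission powers depend arbitrarily on the past. In particular it covers SLBPC1 and SLBPC2, which start each packet at a power $\hat\gamma(b)$ that is non-decreasing in $b$ [1, Section 4].

## 4. Split-Reserve Power Control Algorithm

We now fix an arbitrary instance and a real parameter $K\ge2$.

The scheme assigns a cost *reserve* to each position in the buffer. It pays for a delivery when some reserve at or below the current backlog is at least about $K$ times the price. This rule is monotone by construction. Each such purchase splits the triggering reserve in two, and increases it in total by at most a fraction $1/K$. Informally, a reserve can be halved only $\log_2B$ times before it fills the buffer, which suggests total growth $(1+1/K)^{\log_2B}$. Section 5 makes this rigorous.

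### 4.1 Power Levels as Bids

For $x\ge0$ define
$$\phi_i(x)=\min_{p\in\mathcal P}\{c(p)+(1-s(p,i))x\},$$
and let $g_i(x)$ be the largest minimizer. To *bid* $x$ means to use power $g_i(x)$.

**Proposition 3.** *The function $g_i$ is non-decreasing. There is a random variable $X_i$, taking finitely many values in $[0,\infty]$, such that for all $x\ge0$,*
$$s(g_i(x),i)=\mathbb P(X_i\le x),\qquad c(g_i(x))=\mathbb E\big[X_i\mathbb I_{\{X_i\le x\}}\big],\qquad\phi_i(x)=\mathbb E\min\{X_i,x\}.$$

*Proof.* If a higher power is at least as good as a lower one at $x$, it remains so at every larger $x$, because $s$ is non-decreasing. So $g_i$ is non-decreasing. Since $\mathcal P$ is finite, every minimizer slightly to the right of $x$ is also a minimizer at $x$. So $g_i$ is right-continuous.

It follows that $s(g_i(x),i)$ is the distribution function of a variable $X_i$ with finitely many values, possibly including $\infty$. The piecewise linear function $\phi_i$ vanishes at $0$ and has right derivative $\mathbb P(X_i>x)$. This gives the third identity. Subtracting $x\,\mathbb P(X_i>x)$ gives the second. ∎

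We may therefore evaluate a bidding policy as follows. In each slot an independent *price* $X_i$ is drawn. If the price is at most the bid, the transmitter pays it and the attempt succeeds. Otherwise the transmitter pays no price and the attempt fails. This description preserves all transition probabilities and expected costs.

### 4.2 The Deadline Premium

The first component of the bid does not depend on the backlog.

**Proposition 4.** *There are numbers $\rho(i)\ge0$ and $\mathcal C_d=y(0,i)\ge y(1,i)\ge\dots\ge y(D,i)=0$ such that*
$$\rho(i)+y(d,i)=\phi_i\big(\bar y(d-1,i)\big),\qquad1\le d\le D.\tag{5}$$

*Proof.* The arrays $y$ satisfying the stated inequalities form a compact convex set. Map $y$ to $y'$, where $y'(0,i)=\mathcal C_d$ and
$$y'(d,i)=\phi_i(\bar y(d-1,i))-\phi_i(\bar y(D-1,i)),\qquad d\ge1.$$
This map is continuous. It preserves the set because $\phi_i$ is non-decreasing and $0\le\phi_i(x)\le x$. Take a fixed point by Brouwer's theorem, and put $\rho(i)=\phi_i(\bar y(D-1,i))$. ∎

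### 4.3 The Reserves

Let $\kappa_b=\mathcal C_d+Dh_b$, which is non-decreasing in $b$. For a vector $z\in[0,\infty)^B$, write $|z|_b=z_1+\dots+z_b$.

**Definition 3.** Given $z$, a price $x\in[0,\infty]$ and a multiplier $\xi\in[K,K+1]$, let $\theta$ be the first index with $z_\theta\ge\xi x$. If there is none, put $\theta=\infty$ and $S(z,x,\xi)=z$. Otherwise put
$$r=\tfrac{K+1}2\,x,\qquad r'=z_\theta+x-r,$$
and let $S(z,x,\xi)$ consist of the first $B$ entries of
$$(z_1,\dots,z_{\theta-1},\;r,\;r',\;z_{\theta+1},\dots,z_B).$$

When $\theta$ is finite we have $x\le r\le z_\theta$ and $0\le r'\le z_\theta$. Hence $S$ preserves the box $Q=\prod_{k=1}^B[0,2\kappa_k]$. Moreover,
$$|S(z,x,\xi)|_k=|z|_k\quad(k<\theta),\qquad|S(z,x,\xi)|_k\ge x+|z|_{k-1}\quad(k\ge\theta).\tag{6}$$

From now on $\xi$ is uniform on $[K,K+1]$ and independent of the price.

**Proposition 5.** *There are vectors $u(i)\in Q$ such that, with $U(b,i)=|u(i)|_b$ and $v(i)=\mathbb E\,S(\bar u(i),X_i,\xi)$,*
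$$U(b,i)=\min\big\{U(b-1,i)+2\kappa_b,\ \ h_b+\rho(i)+|v(i)|_b\big\},\qquad1\le b\le B.\tag{7}$$
*They satisfy $u(i)\ge v(i)$ in every coordinate.*

*Proof.* Given $u\in Q^I$, compute $v(i)\in Q$. Define $U'$ by the recursion (7) with $U'(0,i)=0$, and let $u'(i)$ be its vector of increments. We have $v_b(i)\le2\kappa_b$ and $U'(b-1,i)\le h_b+\rho(i)+|v(i)|_{b-1}$. So both terms of the minimum are at least $U'(b-1,i)+v_b(i)$. This gives $v_b(i)\le u'_b(i)\le2\kappa_b$, and so $u'\in Q^I$.

For $x\in\{0,\infty\}$, the map $S$ is continuous in $z$. For any other $x$, it is continuous at $z$ unless $\xi x$ equals a coordinate of $z$, which has probability zero. By bounded convergence, $u\mapsto u'$ is continuous. Brouwer's theorem gives a fixed point. ∎

### 4.4 The Scheme

*Split-Reserve Power Control* (SRPC) draws a fresh $\xi$ in each slot and, in state $(b,d,i)$, bids
$$\max\Big\{\frac1\xi\max_{k\le b}\bar u_k(i),\ \ \bar y(d-1,i)\Big\}.\tag{8}$$
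For each $\xi$, the resulting power is non-decreasing in $b$ and non-increasing in $d$. Thus SRPC is monotone, and for fixed $b$ and $i$ it also tries harder as the deadline approaches. Since $\xi\ge2$, its bid never exceeds $\kappa_b$.

**Theorem 2.** *For every instance and every $K\ge2$, the randomized stationary monotone policy SRPC is $R$-optimal with*
$$R=K+1+(1+1/K)^{\log_2B}.$$

## 5. Performance Evaluation

Let $V$ be the cost of SRPC. We prove Theorem 2 through the two inequalities
$$V(b,D,i)\le U(b,i)\le R\,\mathcal J(b,D,i).$$

### 5.1 The Reserves Cover the Cost

**Proposition 6.** *For all $b$ and $i$, $V(b,D,i)\le U(b,i)$.*

*Proof.* For $0\le k\le b$ and $0\le d\le D$, define
$$\Delta(k,b,d)=2\sum_{m=k+1}^b\kappa_m-(D-d)(h_b-h_k).$$
Since $\kappa_b-\kappa_k=D(h_b-h_k)$ and $\kappa_b\ge Dh_b$, we have
$$\Delta(k-1,b-1,D)\le\Delta(k,b,d)\qquad(k\ge1),\tag{9}$$
$$\kappa_b+\Delta(k,b-1,D)\le\Delta(k,b,d)\qquad(k<b).\tag{10}$$
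We prove the stronger claim
$$V(b,d,i)\le U(k,i)+y(d,i)+\Delta(k,b,d).\tag{11}$$
The proposition is the case $k=b$, $d=D$. The claim is trivial at $(b,d)=(0,D)$. For $b\ge1$ we use lexicographic induction on $(b,d,k)$.

*Case $d=0$.* Here $V(b,0,i)=y(0,i)+V(b-1,D,i)$. If $k=b$, use $V(b-1,D,i)\le U(b-1,i)\le U(b,i)$. If $k<b$, use the hypothesis for $(b-1,D,k)$ together with (10).

*Case $d\ge1$, $k=0$.* The packet served at backlog $m$ incurs either one price or one drop cost, and either is at most $\kappa_m$. The holding cost during its service is at most $Dh_m\le\kappa_m$. For the current packet, the holding cost is at most $dh_b\le\kappa_b-(D-d)h_b$. Summing gives $V(b,d,i)\le\Delta(0,b,d)$.

*Case $d\ge1$, $k\ge1$.* Suppose first that $U(k,i)=U(k-1,i)+2\kappa_k$. The right side of (11) then exceeds its value at $k-1$ by $(D-d)(h_k-h_{k-1})\ge0$, so the hypothesis suffices.

Otherwise $U(k,i)$ equals the second term in (7). Write $X=X_i$ and $S=S(\bar u(i),X,\xi)$, with splitting index $\theta$. By (5) and Proposition 3, the right side of (11) equals $h_b+\mathbb E\,Y'$, where
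$$Y'=|S|_k+\min\{X,\bar y(d-1,i)\}+\Delta(k,b,d-1).$$
The left side equals $h_b+\mathbb E\,Y$, where $Y=X+\bar V(b-1,D,i)$ on success and $Y=\bar V(b,d-1,i)$ on failure. By (8), success occurs exactly when $\theta\le b$ or $X\le\bar y(d-1,i)$. We show that $Y\le Y'$ for every $(X,\xi)$.

If $\theta\le k$, the attempt succeeds, and the hypothesis gives
$$Y\le X+\bar U(k-1,i)+\Delta(k-1,b-1,D).$$
This is at most $Y'$ by (6) and (9).

If $\theta>k$, then $|S|_k=\bar U(k,i)$ by (6). There are three possibilities.

- The attempt fails. Then $X>\bar y(d-1,i)$, and the hypothesis for $(b,d-1,k)$ gives $Y\le Y'$.
- The attempt succeeds and $k=b$. Then $X\le\bar y(d-1,i)$, so $Y\le X+\bar U(b-1,i)\le X+\bar U(b,i)=Y'$.
- The attempt succeeds and $k<b$. Then $X\le\kappa_b$, so $Y\le\kappa_b+\bar U(k,i)+\Delta(k,b-1,D)\le Y'$ by (10). ∎

### 5.2 A Potential That Splitting Cannot Increase

Splitting can increase the sum of the reserves. We therefore bound the sum by a potential that splitting does not increase. The potential must be convex, so that it can be averaged over the channel. It must also grow little from $b-1$ to $b$ when the reserves are small.

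**Definition 4.** Let $\alpha=\log_2(1+1/K)\in(0,1)$, $q=1/(1-\alpha)$ and $\beta=B^\alpha$. Thus $R=K+1+\beta$. For $t\ge0$ and $\lambda>0$, put
$$\psi(t,\lambda)=\alpha\lambda+(1-\alpha)t^q\lambda^{1-q}.$$
Put $G_0=0$ and
$$G_b(z)=\inf_{0<\lambda_1\le\dots\le\lambda_b}\ \sum_{k=1}^b\psi(z_k,\lambda_k).$$

The function $\psi$ is jointly convex, since $t^q\lambda^{1-q}$ is the perspective of $t^q$. It is positively homogeneous and non-decreasing in $t$. Its derivative in $\lambda$ is $\alpha(1-(t/\lambda)^q)$. Hence $\psi(t,\lambda)\ge t$, and $\psi(t,\cdot)$ is non-decreasing on $[t,\infty)$. Finally, $\psi(t,\lambda)\le\lambda$ when $t\le\lambda$.

**Proposition 7.** *For $1\le b\le B$, the following hold.*

*(i) $G_b$ is convex, subadditive and non-decreasing in each coordinate. Also $G_{b-1}\le G_b$ and $|z|_b\le G_b(z)\le\beta|z|_b$.*

*(ii) $G_b(z)\le G_{b-1}(z)+\max_{k\le b}z_k$.*

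*(iii) $G_b(S(z,x,\xi))\le\min\{G_b(z),\ G_{b-1}(z)+(K+1)x\}$.*

*Proof.* (i) Minimizing over a convex cone of multipliers preserves convexity and positive homogeneity, and these two properties imply subadditivity. The monotonicity statements and the lower bound follow term by term. For the upper bound, suppose that $|z|_b>0$ and set every $\lambda_k$ equal to $(b^{-1}\sum_{k\le b}z_k^q)^{1/q}$. The resulting sum is $b^\alpha(\sum_{k\le b}z_k^q)^{1/q}\le\beta|z|_b$. If $|z|_b=0$, then $G_b(z)=0$.

(ii) Take feasible multipliers for $G_{b-1}(z)$ and any $m>\max_{k\le b}z_k$. Replacing each $\lambda_k$ by $\min\{\lambda_k,m\}$ does not increase the sum. Appending $\lambda_b=m$ adds at most $m$.

(iii) The case $x=\infty$ is immediate, so let $x$ be finite. Note that $z_k<(K+1)x$ for all $k<\theta$.

Suppose that $\theta\ge b$. Then $S$ leaves the first $b-1$ coordinates unchanged and does not increase coordinate $b$. The first $b$ coordinates of $S(z,x,\xi)$ are at most $(K+1)x$. The two bounds follow from (i) and (ii).

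Suppose that $\theta<b$. We first show that
$$r^q+(r')^q\le z_\theta^q.\tag{12}$$
When $z_\theta=Kx$, we have $r=r'=2^{\alpha-1}Kx=2^{-1/q}Kx$, so (12) is an equality. The difference $z_\theta^q-(z_\theta-(r-x))^q$ is non-decreasing in $z_\theta$, because $r\ge x$. Since $z_\theta\ge Kx$, (12) follows. Consequently, for every $\lambda>0$,
$$\psi(r,\lambda)+\psi(r',\lambda)\le\psi(z_\theta,\lambda)+\alpha\lambda.\tag{13}$$

The first $b$ coordinates of $S(z,x,\xi)$ are $z_1,\dots,z_{\theta-1},r,r',z_{\theta+1},\dots,z_{b-1}$. Take feasible multipliers for $G_b(z)$. Give both $r$ and $r'$ the multiplier $\lambda_\theta$, and let the other entries keep theirs. By (13), this adds at most $\alpha\lambda_\theta$. It also removes the term $\psi(z_b,\lambda_b)\ge\alpha\lambda_b\ge\alpha\lambda_\theta$. This proves the first bound.

For the second bound, take feasible multipliers for $G_{b-1}(z)$ and any $m>(K+1)x$.

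- If $\lambda_\theta\le m$, again give $r$ and $r'$ the multiplier $\lambda_\theta$. By (13), the sum grows by at most $m$.
- If $\lambda_\theta>m$, replace $\lambda_k$ by $\min\{\lambda_k,m\}$ for $k<\theta$, which does not increase the sum. Give $r$ the multiplier $m$ and $r'$ the multiplier $\lambda_\theta$. The multipliers remain ordered. Since $r\le m$ and $r'\le z_\theta$, the sum grows by at most $m$.

Letting $m$ decrease to $(K+1)x$ completes the proof. ∎

### 5.3 Comparison with the Optimal Control

Let $\Gamma(b,i)=G_b(u(i))$. Part (iii) has the form of a Bellman inequality with prices inflated by $K+1$. This lets us compare $\Gamma$ with $\mathcal J$.

**Proposition 8.** *For all $b$ and $i$, $\Gamma(b,i)\le R\,\mathcal J(b,D,i)$.*

*Proof.* Let $b\ge1$. By Proposition 5, $u(i)-v(i)$ is non-negative and $|u(i)-v(i)|_b\le h_b+\rho(i)$. Put $z=\bar u(i)$. Parts (i) and (iii) of Proposition 7 give
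$$\begin{aligned}
\Gamma(b,i)&\le\beta(h_b+\rho(i))+\mathbb E\,G_b(S(z,X_i,\xi))\\
&\le\beta(h_b+\rho(i))+\mathbb E\min\{G_b(z),\,G_{b-1}(z)+(K+1)X_i\}\\
&=\beta(h_b+\rho(i))+G_{b-1}(z)+(K+1)\,\phi_i\Big(\frac{G_b(z)-G_{b-1}(z)}{K+1}\Big).
\end{aligned}$$
Fix any power $p$ and write $s=s(p,i)$. Bound $\phi_i$ by substituting $p$ in its definition. By convexity, $G_k(z)\le\bar\Gamma(k,i)$ for each $k$. Hence
$$\Gamma(b,i)\le\beta(h_b+\rho(i))+(K+1)c(p)+s\,\bar\Gamma(b-1,i)+(1-s)\bar\Gamma(b,i).$$
For $d\ge1$, equation (5) gives $\rho(i)+y(d,i)\le c(p)+(1-s)\bar y(d-1,i)$. Therefore
$$\Gamma(b,i)+\beta y(d,i)\le\beta h_b+R\,c(p)+s\,\bar\Gamma(b-1,i)+(1-s)\big[\bar\Gamma(b,i)+\beta\bar y(d-1,i)\big].\tag{14}$$

We now prove, by lexicographic induction on $(b,d)$, that
$$\Gamma(b,i)+\beta y(d,i)\le R\,\mathcal J(b,d,i)+2(D-d)h_b.\tag{15}$$
This is trivial at $(0,D)$. For $d=0$, Proposition 7(ii) gives $\Gamma(b,i)\le\Gamma(b-1,i)+2\kappa_b$. So the left side of (15) is at most
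$$R\,\mathcal J(b-1,D,i)+(\beta+2)\mathcal C_d+2Dh_b,$$
which suffices because $R\ge\beta+2$.

For $d\ge1$, let $p$ attain the minimum in (1). By (14) and the hypothesis, the left side of (15) is at most
$$\beta h_b+R\big(\mathcal J(b,d,i)-h_b\big)+2(D-d+1)h_b.$$
Again $R\ge\beta+2$ gives (15). Taking $d=D$ proves the proposition. ∎

*Proof of Theorem 2.* Propositions 6, 7(i) and 8 give
$$V(b,D,i)\le U(b,i)\le\Gamma(b,i)\le R\,\mathcal J(b,D,i).\qquad∎$$

The two theorems together determine the price of monotonicity.

**Corollary 1.** *For $D\ge2$ and $B\to\infty$,*
$$R^*(B,D)=\Theta\Big(\frac{\log B}{\log\log B}\Big),$$
*with constants independent of $D$.*

*Proof.* Let $M=\log_2B$, and take $K=M/(\ln M-2\ln\ln M)$ in Theorem 2. Then $(1+1/K)^M\le e^{M/K}=M/(\ln M)^2$, so $R=(1+o(1))M/\ln M$.

For the lower bound, take the largest $n$ allowed in Theorem 1. Then $\log B=\Theta(n2^n)$, so $2^n=\Theta(\log B/\log\log B)$. ∎

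The same choice of $n$ in Theorem 1(b) gives the bound $\Omega(\log B/(\log\log B)^2)$ for a single initial state.

### 5.4 A Deterministic Variant with a Slot Counter

Randomization was used only to obtain a fixed point in Proposition 5. If the policy may depend on the slot index $t$, neither randomization nor fixed points are needed.

Fix $\xi=K$, and choose any $y_{BD}$ and $u_{BD}$ in the domains used in Propositions 4 and 5. For $t=BD-1,\dots,0$, obtain $(y_t,\rho_t,u_t)$ from $(y_{t+1},u_{t+1})$ by applying the maps in those two proofs once. In slot $t$, bid (8) using $u_{t+1}$ and $y_{t+1}$.

The proofs of Propositions 6 and 8 apply with barred quantities evaluated at time $t+1$. The inductions run over the triples with $t+(b-1)D+d\le BD$, a set that is closed under the dynamics. Thus $BD$ backward steps produce a deterministic, time-dependent monotone policy that satisfies the bound of Theorem 2 from time $0$.

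## 6. Conclusions

With HOL deadlines $D\ge2$ and Markov interference, requiring a stationary, possibly randomized, policy to be monotone in the backlog costs a worst-case factor of $\Theta(\log B/\log\log B)$. The structural rule of [1] therefore cannot give a constant-factor guarantee on all channels, however its thresholds are chosen. With the thresholds of SRPC the loss is never of larger order.

The lower bound is asymptotic. Its constants have not been optimized, and its channels have a number of states that grows with $B$. Two questions remain open. One is whether a policy that is both deterministic and stationary can attain the upper bound. The other is the exact order for a single known initial state, where our bounds differ by a factor of $\log\log B$.
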